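# Link Prediction from Unknown Symmetry: Near-Optimal Risk in Polynomial Time on Dense Graphs and Sparse Pseudorandom Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of link representation treats the symmetry of a graph as an obstacle. We show that it is also information that can be extracted efficiently. Suppose that links are held out independently at a constant rate. An oracle that knows the automorphism group recovers every hidden link with a revealed automorphic copy. For every fixed $\varepsilon>0$, we give polynomial-time predictors that know nothing about the group and nearly match the oracle's expected squared error. The excess is at most $\varepsilon n^2$ on every large $n$-node graph. It is at most $\varepsilon nd$ on graphs of maximum degree $d=n^\alpha$ with random-like counts of closed walks, where $0<\alpha<1$ and $1/\alpha$ is not an integer.

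This gives the orbit-based symmetry measure $r_G$ an exact statistical meaning. When node pairs are masked at rate at most $1/4$, the promise $r_G\ge r$ asymptotically multiplies the minimax risk by $(1-r)^2$. When edges are deleted at rate at most $1/2$, the factor on the sparse class is $1-r$, provided the constant in its walk bounds is large enough. Under masking, the Weisfeiler–Lehman estimate of $r_G$ gives no such guarantee, and normalized Lipschitz message-passing models of fixed depth do not attain it.

## 1 Introduction

Graph Neural Networks (GNNs) that score a link from the embeddings of its endpoints cannot separate links whose endpoints are automorphic [21, 22]. Lachi et al. [12] organized the known remedies into a common framework and asked when their extra power matters. Using a Weisfeiler–Lehman (WL) estimate of the symmetry measure $r_G$ of [4], they found that expressive models gain the advantage as datasets become more symmetric.

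This leaves a basic question open: what does symmetry imply about how well missing links can be predicted? Automorphic links are all present or all absent, so a hidden link may have a visible copy elsewhere. However, the predictor is not told the group, and the hold-out need not preserve any automorphism. Even for two disjoint copies of one graph, finding the copies of a link is a noisy graph matching problem with a worst-case input.

We answer the question in three steps. **First**, we show that *not knowing the group costs almost nothing*. For a fixed hold-out rate and fixed $\varepsilon$, polynomial-time predictors match the oracle up to $\varepsilon n^2$ on all large graphs. On sparse graphs that satisfy the degree and closed-walk conditions of Definition 2.4, they match it up to $\varepsilon nd$. Both results tolerate approximate symmetry. **Second**, we determine the *minimax risk as a function of $r_G$*, including its leading constant. It is quadratic in $1-r_G$ under masking at rate at most $1/4$, and linear on the sparse class under deletion at rate at most $1/2$. **Third**, we prove two *limits of standard tools* under masking. The WL estimate cannot replace $r_G$, and models that are insensitive to single links gain nothing from orbits of bounded size.

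## 2 Preliminaries

Graphs $G=(V,E_G)$ are simple, undirected and featureless, with $n$ nodes and adjacency matrix $A$. A *link* is an unordered pair of distinct nodes, adjacent or not.

**Definition 2.1** (*orbits and symmetry*). Let $O_G$ be the set of node orbits of $\operatorname{Aut}(G)$, and let $w_G(e)$ be the size of the orbit of the link $e$. The **symmetry measure** [4, 12] is
$$r_G=1-\frac{|O_G|-1}{n-1}.$$
Its estimate $\hat r_G$ uses the number of stable 1-WL colors in place of $|O_G|$.

**Definition 2.2** (*protocols and risk*). Fix a known hold-out rate $q\in(0,1)$. Let $\Omega$ contain each link independently with probability $1-q$.

- Under **masking**, the predictor sees $\Omega$ and the values $A_e$ for $e\in\Omega$.
- Under **deletion**, it sees only the graph $(V,E_G\cap\Omega)$.

A predictor outputs scores $\hat A_e\in[0,1]$. Its **risk** is
$$\mathcal R(G)=\mathbb E\sum_e(\hat A_e-A_e)^2,$$
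where the expectation is over $\Omega$ and the predictor's own randomness.

**Definition 2.3** (*symmetry oracle*). The **oracle** knows $\operatorname{Aut}(G)$ and copies every value it sees to the whole link orbit. On the remaining links it outputs $1/2$ under masking and $0$ under deletion. Its risks are
$$\mathcal R^*_{\rm mask}(G)=\frac14\sum_e q^{w_G(e)},\qquad \mathcal R^*_{\rm del}(G)=\sum_{e\in E_G}q^{w_G(e)}.$$

**Definition 2.4** (*spread graph*). Let $t\ge1$ be a fixed integer. A degree bound $d=d(n)$ is **$t$-admissible** if $d^t=o(n)$ and $n\log n=o(d^{t+1})$. A graph is **$(d,t,K)$-spread** if its maximum degree is at most $d$ and
$$\operatorname{tr}A^{2t}\le Knd^t,\qquad \operatorname{tr}A^{2t+2}\le Kd^{2t+2}.$$

If $0<\alpha<1$ and $1/\alpha$ is not an integer, then $d=n^\alpha$ is admissible with $t=\lfloor1/\alpha\rfloor$. Spread graphs include all subgraphs of $d$-regular graphs whose nontrivial eigenvalues are $O(\sqrt d)$. They also include most sparse random graphs invariant under a prescribed free group action, such as random Cayley graphs of any group (Appendix B).

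## 3 The Predictive Power of Unknown Symmetry

### 3.1 Existing approaches

**Link representation models.** Labeling tricks [22], the framework of [12] and the edge-level analysis of [19] study which links a model can distinguish. Our question is whether the status of a hidden link can be inferred.

**Low-rank completion.** Spectral estimators succeed when the matrix has small nuclear norm [7]. Symmetry does not provide this, as two copies of a random graph show.

**Graph matching.** Correlated Erdős–Rényi graphs can be aligned in polynomial time at large enough constant correlation [15], and at any constant correlation when degrees are polynomial [10]. A robust algorithm for Gaussian matrices appears in [14]. These analyses need a random input. For arbitrary graphs, alignment with error $\varepsilon n^2$ can be done in time $n^{O(\varepsilon^{-2}\log n)}$ [2], and in polynomial time when the VC dimension is bounded [8].

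**Symmetry discovery.** Soleymani et al. [20] study regression with an unknown invariance inside a known finite reference group, under a detectability assumption. They identify generators of the hidden subgroup. Our predictors never identify an automorphism.

To our knowledge, no earlier polynomial-time link predictor was known to compete with the symmetry oracle on arbitrary dense graphs.

### 3.2 Matching the oracle

**Theorem 3.1.** *Fix $q,\varepsilon\in(0,1)$. There is a constant $C=C(q,\varepsilon)$ such that, in each setting below, a randomized polynomial-time predictor satisfies the stated bound for all sufficiently large $n$, simultaneously for all graphs $G'$ on $V$.*

1. *Under masking, for every graph $G$,*
$$\mathcal R(G)\le\mathcal R^*_{\rm mask}(G')+C|E_G\triangle E_{G'}|+\varepsilon n^2.$$
2. *Under deletion, for every graph $G$,*
$$\mathcal R(G)\le\mathcal R^*_{\rm del}(G')+C|E_G\triangle E_{G'}|+\varepsilon n^2.$$
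3. *Fix also $t$, $K$ and a $t$-admissible $d$, all known to the predictor. Under deletion, for every $(d,t,K)$-spread graph $G$,*
$$\mathcal R(G)\le\mathcal R^*_{\rm del}(G')+C|E_G\triangle E_{G'}|+\varepsilon nd.$$

*The exponent of the running time depends on $q,\varepsilon$ and, in item 3, on $t,K$.*

The choice $G'=G$ compares the predictor with the oracle. Other choices cover graphs that are only close to a symmetric graph.

The proof is in Appendix A. The idea is to split the observations into a *template* $Y$ and a small validation sample. Averaging $Y$ over the unknown group gives a mixture of relabelings $PYP^\top$, where $P$ ranges over permutation matrices. After scaling and clipping, this mixture nearly reproduces the oracle. We therefore want to fit a mixture of relabelings to the validation sample.

Optimizing over permutations is a quadratic assignment problem. Relaxing $P$ to an orthogonal matrix is tractable, but its order $n^2$ parameters can fit noise. We instead use *soft relabelings* $XYX^\top$, where the support of $X$ is determined by a constant number of guessed node pairs, called seeds.

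- For dense graphs, the seeds leave only a small fraction of the entries of $X$ free. This suffices to prevent overfitting.
- For sparse graphs, the seeds select small cells of nodes. We relabel within cells and average over all choices of seeds.

Several ingredients come from earlier work. Enumerating seeds goes back to [1, 2] and is used for matching in [10, 14]. Seed neighborhoods are used in [6, 17]. The semidefinite constraints and the fourth-moment estimate are those of the noncommutative Grothendieck inequality (see [18]). We also use the matching loss of [3] and the Frank–Wolfe method [11].

## 4 What Does the Symmetry Measure Guarantee?

The oracle is the right benchmark for every group.

**Theorem 4.1.** *Let $\Gamma$ be any permutation group on $V$. Let $G$ contain each $\Gamma$-orbit of links independently with probability $\rho$. Every predictor, even one that knows $\Gamma$ and $\rho$, satisfies:*

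1. *under masking with $\rho=1/2$, $\ \mathbb E\,\mathcal R(G)\ge\mathbb E\,\mathcal R^*_{\rm mask}(G)$;*
2. *under deletion, $\ \mathbb E\,\mathcal R(G)\ge(1-\rho)\,\mathbb E\,\mathcal R^*_{\rm del}(G)$.*

The oracle's risk depends on link orbits, while $r_G$ counts only node orbits. In the worst case, that count is enough. The *minimax risk* of a class of graphs is the infimum, over all predictors, of the largest risk in the class.

**Theorem 4.2.** *Fix $r\in[0,1]$ and $q$, and let $n\to\infty$.*

1. *Under masking with $q\le1/4$, the minimax risk of the graphs with $r_G\ge r$ is*
$$\big((1-r)^2+o(1)\big)\frac{qn^2}{8}.$$
2. *Let $d$ be $t$-admissible, and fix $K$ sufficiently large in terms of $t$. Under deletion with $q\le1/2$, the minimax risk of the $(d,t,K)$-spread graphs with $r_G\ge r$ is*
$$\big(1-r+o(1)\big)\frac{qnd}{2}.$$

*In each case and for each fixed $\varepsilon>0$, one polynomial-time predictor attains the bound for all $r$, with $\varepsilon$ in place of $o(1)$.*

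Both theorems are proved in Appendix A. On a $d$-regular spread graph, $qnd/2$ is the expected number of deleted edges. Thus the predictor removes at least a fraction $r_G-\varepsilon$ of the squared error caused by the hold-out.

## 5 Can Standard Tools Reach These Guarantees?

Call a predictor for masking **$\beta$-stable** if, for fixed $\Omega$ and fixed internal randomness, changing the value of one revealed link changes the score of each hidden link by at most $\beta$.

Consider a fixed-depth message-passing model whose maps are bounded and Lipschitz, with constants independent of $n$. Suppose that aggregation and pooling are sums divided by $n$, and that initial labels record only equality and adjacency with the target endpoints. Such a model is $O(1/n)$-stable. Indeed, changing another link alters one term in two aggregation sums and the label of at most one node, which is not an endpoint. By induction on the layers, all other node states, and hence the output, move by $O(1/n)$.

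**Theorem 5.1.** *Under masking at a fixed rate $q$:*

1. *Every predictor has risk at least $(1-o(1))qn^2/8$ on some graph with $\hat r_G=1$.*
2. *If $s$ divides $n$, every $\beta$-stable predictor has risk at least $(1-2s\beta)\frac q4\binom n2$ on some graph with $r_G\ge1-1/s$.*

The proof is in Appendix A. For fixed $s$, the models above do no better asymptotically than the constant score $1/2$ on the graphs of item 2. For $q\le1/4$, our predictor multiplies that risk by at most $1/s^2+\varepsilon$.

## 6 Conclusion

On dense graphs and on spread graphs of admissible degree, unknown symmetry can be used in polynomial time almost as well as known symmetry. At the hold-out rates of Theorem 4.2, the number of node orbits determines its worst-case value.

**Limitations and Future Work.** Our predictors are built from semidefinite programs with very large exponents, and we make no practical or empirical claim. The slack $\varepsilon n^2$ is informative only for dense graphs. The sparse result needs the closed-walk bounds and excludes subpolynomial degrees, as well as narrow windows around $d=n^{1/j}$. Some restriction is probably necessary, since low-degree evidence suggests that weakly correlated graphs of degree $n^{o(1)}$ are hard even to detect [9]. Whether the oracle can be matched efficiently on all graphs of polynomial degree remains open.

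## References

[1] N. Alon, M. Krivelevich, B. Sudakov. Finding a large hidden clique in a random graph. *Random Structures & Algorithms*, 1998.

[2] S. Arora, A. Frieze, H. Kaplan. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Mathematical Programming*, 2002.

[3] P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. *NIPS*, 1995.

[4] F. Ball, A. Geyer-Schulz. How symmetric are real-world graphs? A large-scale study. *Symmetry*, 2018.

[5] A. Bandeira, R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 2016.

[6] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *STOC*, 2010.

[7] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 2015.

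[8] A. Dahan, M. Grohe, D. Neuen, T. Novotný. Robust graph isomorphism, quadratic assignment and VC dimension. arXiv:2604.12584.

[9] J. Ding, H. Du, Z. Li. Low-degree hardness of detection for correlated Erdős–Rényi graphs. arXiv:2311.15931.

[10] J. Ding, Z. Li. A polynomial-time iterative algorithm for random graph matching with non-vanishing correlation. arXiv:2306.00266.

[11] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

[12] V. Lachi, F. Ferrini, A. Longa, B. Lepri, A. Passerini, M. Jaeger. Bridging theory and practice in link representation with graph neural networks. arXiv:2506.24018.

[13] J. Lei, A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Annals of Statistics*, 2015.

[14] Z. Li. Robust random graph matching in dense graphs via an approximate message passing type algorithm. arXiv:2412.16457.

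[15] C. Mao, Y. Wu, J. Xu, S. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.

[16] B. McKay, N. Wormald. Asymptotic enumeration by degree sequence of graphs of high degree. *European Journal of Combinatorics*, 1990.

[17] E. Mossel, J. Xu. Seeded graph matching via large neighborhood statistics. *Random Structures & Algorithms*, 2020.

[18] A. Naor, O. Regev, T. Vidick. Efficient rounding for the noncommutative Grothendieck inequality. *Theory of Computing*, 2014.

[19] C. Shao, D. Loveland, T. Käfer, D. Koutra. Edge-level automorphism in GNNs: a quantitative framework and effective designs for link prediction. arXiv:2609.34729.

[20] A. Soleymani, B. Tahmasebi, P. Jaillet, S. Jegelka. Efficient learning and symmetry discovery under exact invariances. arXiv:2609.07031.

[21] B. Srinivasan, B. Ribeiro. On the equivalence between positional node embeddings and structural graph representations. *ICLR*, 2020.

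[22] M. Zhang, P. Li, Y. Xia, K. Wang, L. Jin. Labeling trick: a theory of using graph neural networks for multi-node representation learning. *NeurIPS*, 2021.

## A Proofs

### A.1 Notation and tools

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_4}$ for the operator, Frobenius, nuclear and Schatten-4 norms. The entrywise $\ell_1$ norm is $\|\cdot\|_1$. For a permutation $\pi$, let $P_\pi=\sum_u\mathbf e_u\mathbf e_{\pi(u)}^\top$, so that $(P_\pi YP_\pi^\top)_{uv}=Y_{\pi(u)\pi(v)}$. Let $\mathcal S$ be the set of symmetric $n\times n$ matrices with zero diagonal and entries in $[-1,1]$.

We count real arithmetic operations and treat eigendecomposition as a polynomial-time primitive. Our convex programs have polynomially bounded feasible sets that contain a ball of inverse-polynomial radius. The ellipsoid method therefore finds a feasible point within $1$ of the optimal value in polynomial time.

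Let $Z$ be the symmetric matrix with independent uniform signs on the edges of $G$ and zeros elsewhere. For a bounded set of matrices $\mathcal K$, put
$$\operatorname{width}(\mathcal K)=\mathbb E_Z\sup_{H\in\mathcal K}\langle Z,H\rangle .$$
The variable $\langle Z,H\rangle$ is subgaussian with variance proxy $2\|H\|_F^2$. Hence, for finite $\mathcal K$,
$$\operatorname{width}(\mathcal K)\le2\sqrt{\log|\mathcal K|}\,\max_{H\in\mathcal K}\|H\|_F.\tag{1}$$
We use the following case of [5, Corollary 3.12]. If $Z'$ is the restriction of $Z$ to a subgraph of maximum degree at most $D$, then, for an absolute constant $C_0$ and all $x\ge0$,
$$\Pr\big(\|Z'\|\ge3\sqrt D+x\big)\le n\exp(-x^2/C_0).\tag{2}$$

Call a random matrix $X$ **contractive** if $\mathbb EXX^\top\preceq I$ and $\mathbb EX^\top X\preceq I$. If $X,X'$ are contractive, possibly dependent, and $R,Q$ are fixed, then
$$\mathbb E\langle R,XQX'^\top\rangle\le\|R\|_F\|Q\|_F,\qquad \mathbb E\langle R,XQX'^\top\rangle\le\|R\|\,\|Q\|_*.\tag{3}$$
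The first bound is Cauchy–Schwarz applied to $\mathbb E\langle RX',XQ\rangle$. For the second, expand $Q$ in singular vectors and use $\mathbb E\|Xa\|\|X'a'\|\le1$ for unit vectors $a,a'$.

**Lemma A.1.** *Consider $N$ matrices of the form*
$$T=\sum_{(u,v)\in\mathcal E}Z_{uv}\,\mathbf e_u\mathbf e_v^\top\otimes Q_{uv}.$$
*For each of them, $\mathcal E$ is a fixed set of oriented edges of $G$ in which every node occurs at most $D$ times, and the $Q_{uv}$ are fixed $n\times n$ matrices of norm at most $1$. Then $\mathbb E\max\|T\|=O(\sqrt D+\sqrt{\log(nN)})$.*

*Proof.* Let $\ell=\lceil\log(nN)\rceil$, and let $Z'$ be the restriction of $Z$ to the edges underlying $\mathcal E$. Expand $\operatorname{tr}(TT^\top)^\ell$ over closed walks. Each product of signs has expectation $0$ or $1$, and each product of coefficient matrices has trace at most $n$. Thus
$$\mathbb E\|T\|^{2\ell}\le n\,\mathbb E\operatorname{tr}(Z')^{2\ell}\le n^2\,\mathbb E\|Z'\|^{2\ell}.$$
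Integrating (2) gives $(\mathbb E\|Z'\|^{2\ell})^{1/(2\ell)}=O(\sqrt D+\sqrt\ell)$. Sum over the $N$ matrices and use $(Nn^2)^{1/(2\ell)}=O(1)$. ∎

### A.2 From prediction to fitting relabelings

Put $\mu=n^2$ in items 1 and 2 of Theorem 3.1, and $\mu=nd$ in item 3. Let $h=|E_G\triangle E_{G'}|$, and let $\mathcal R^*$ be the oracle risk of the protocol.

**Splitting the sample.** Choose $0<\gamma<1-q$, and set $q_1=q/(1-\gamma)$ and $p=1-q_1$. Then $\Omega$ has the law of $\Omega_1\cup\Omega_2$, where $\Omega_1,\Omega_2$ are independent samples of rates $p,\gamma$. For each link that it sees, the predictor draws the two memberships from their conditional law. It forms the template $Y\in\mathcal S$ and an offset $b$:

- under masking, $Y_e=(2A_e-1)\mathbf 1[e\in\Omega_1]$ and $b=1/2$;
- under deletion, $Y_e=A_e\mathbf 1[e\in\Omega_1]$ and $b=0$.

The validation matrix $B_e=A_e\mathbf 1[e\in\Omega_2]/\gamma$ has mean $A$ and is independent of $\Omega_1$.

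**The loss.** Let $\operatorname{clip}$ be the projection onto $[0,1]$. For $a\in\{0,1\}$, define
$$\psi_a(x)=\int_0^x\operatorname{clip}(y)\,dy-ax+\frac a2.$$
This function is convex and 1-Lipschitz, with 1-Lipschitz derivative. It satisfies $\psi_a(x)\ge\frac12(\operatorname{clip}(x)-a)^2$. Equality holds if $a=0$ and $x\le1$, or if $a=1$ and $x\ge0$.

For a constant $L\ge1$, put
$$J(H)=\sum_{u\ne v}\psi_{A_{uv}}(b+LH_{uv}),\qquad \hat J(H)=J(H)-L\langle B-A,H\rangle,$$
where the sum is over ordered pairs. Up to a constant independent of $H$, the function $\hat J$ is computable from $B$.

Given $H$, the predictor outputs $\hat A_{uv}=\operatorname{clip}\big(b+L(H_{uv}+H_{vu})/2\big)$. By convexity, its squared error is at most $J(H)$.

Let $\bar Y$ be the average of $P_\pi YP_\pi^\top$ over $\pi\in\operatorname{Aut}(G')$.

**Lemma A.2.** *One can choose $\gamma$ and $L$, depending only on $q$ and $\varepsilon$, so that*
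$$\mathbb EJ(\bar Y)\le\mathcal R^*(G')+8Lh+\varepsilon\mu/2.$$

*Proof.* Let $w=w_{G'}(e)$, and let $f_e$ be the fraction of the orbit of $e$ that lies in $\Omega_1$. If $w\le L$, then
$$\Pr(f_e<1/L)=q_1^w\le q^w+(q_1-q)/p,$$
since $wq_1^{w-1}\le1/p$. If $w>L\ge2/p$, Chebyshev's inequality bounds this probability by $1/(Lp^2)$. For small $\gamma$ and large $L$, it is therefore at most $q^w+\varepsilon$ in both cases.

Define $Y',\bar Y',J'$ from $G'$ in place of $G$, using the same $\Omega_1$. By the equality cases for $\psi_a$,
$$J'(\bar Y')\le\begin{cases}\frac14\,|\{e:f_e<1/L\}|&\text{under masking},\\[2pt] |\{e\in E_{G'}:f_e<1/L\}|&\text{under deletion}.\end{cases}$$
Each count ranges over at most $\mu/2+h$ links. Hence $\mathbb EJ'(\bar Y')\le\mathcal R^*(G')+\varepsilon(\mu/2+h)$.

Finally, $\|\bar Y-\bar Y'\|_1\le4h$ gives $J(\bar Y)\le J(\bar Y')+4Lh$. Since $\psi_1(x)-\psi_0(x)=1/2-x$, we also have $J(\bar Y')\le J'(\bar Y')+3Lh$. ∎

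Fix these values of $\gamma$ and $L$.

**Lemma A.3.** *Let the bounded set $\mathcal K$ and the matrix $F$ be determined by $G,G',\Omega_1$. Suppose that the predictor uses some $H\in\mathcal K$ with $\hat J(H)\le\hat J(F)+a$. Then*
$$\mathcal R(G)\le\mathbb EJ(F)+a+\frac L\gamma\,\mathbb E\operatorname{width}(\mathcal K).$$

*Proof.* We have
$$J(H)\le J(F)+a+L\langle B-A,H\rangle-L\langle B-A,F\rangle,$$
and the last term has mean zero. The entries of $B-A$ vanish on non-edges. On edges they are independent, centered and bounded by $1/\gamma$. So $B-A$ can be realized as a conditional expectation of $Z/\gamma$. Jensen's inequality, applied conditionally on $\Omega_1$, bounds the remaining term. ∎

### A.3 Proof of Theorem 3.1, items 1 and 2

Let $0<\zeta<1/2$, $\delta=\zeta^5$ and $k=\lceil4\zeta^{-9}\rceil$, and assume $n\ge k$. Write $Y=Y_0+Y_1$, where $Y_1$ collects the eigenvalues of absolute value above $\sqrt n/\zeta$. Then
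$$\|Y_0\|\le\sqrt n/\zeta,\qquad\|Y_1\|_*\le\zeta n^{3/2},\qquad\|Y_0\|_F,\|Y_1\|_F\le n.$$
Each row of $Y_0$ is an orthogonal projection of a row of $Y$, so its length is at most $\sqrt n$.

An *atom* is a matrix
$$\mathbb E[XY_0X^\top]+UY_1U^\top,$$
where $U$ is orthogonal and $X$ is a centered, jointly Gaussian, contractive matrix supported on a fixed set of at most $\delta n^2$ entries. By (3), atoms have Frobenius norm at most $2n$. Let $\mathcal K$ be their convex hull.

**Step 1: $\operatorname{width}(\mathcal K)=O(\zeta n^2)$.**

Write $X=\sum_ig_iX_i$, with independent standard Gaussians $g_i$ and fixed matrices $X_i$. Wick's formula gives
$$\mathbb E\|X\|_{S_4}^4=\operatorname{tr}\Big(\sum_iX_iX_i^\top\Big)^2+\operatorname{tr}\Big(\sum_iX_i^\top X_i\Big)^2+\sum_{i,j}\operatorname{tr}(X_iX_j^\top)^2\le3n.$$
Indeed, the first two terms are at most $n$. The third is at most $\sum_{i,j}\|X_iX_j^\top\|_F^2$, which equals the second.

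Let $m=\lfloor\delta n^2\rfloor$. Let $\Lambda$ be the supremum of $\langle Z,QY_0Q'^\top\rangle$ over matrices $Q,Q'$ of $S_4$-norm at most $1$ that are supported on a common set of $m$ entries. For each such set, the $S_4$ unit ball has a $1/4$-net of size at most $9^m$. By bilinearity, $\Lambda$ is at most twice the maximum over pairs of net points.

The logarithm of the total number of these pairs is at most
$$\log\left[\binom{n^2}{m}81^m\right]\le\delta n^2\log(221/\delta).$$
Hölder's inequality for Schatten norms gives $\|QY_0Q'^\top\|_F\le\sqrt n/\zeta$. By (1),
$$\mathbb E\Lambda\le4\zeta^{-1}n^{3/2}\sqrt{\delta\log(221/\delta)}=O(\zeta n^{3/2}).$$
Every atom $H$ satisfies
$$\langle Z,H\rangle\le\Lambda\,\mathbb E\|X\|_{S_4}^2+\|Z\|\,\|Y_1\|_*\le\Lambda\sqrt{3n}+\zeta n^{3/2}\|Z\|.$$
Since $\mathbb E\|Z\|=O(\sqrt n)$ by (2), the claim follows.

**Step 2: given $R\in\mathcal S$, one can find in time $n^{O(k)}$ an atom $H$ with**
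$$\langle R,H\rangle\ge\max_\pi\langle R,P_\pi YP_\pi^\top\rangle-4\zeta n^2.\tag{4}$$

Maximize $\langle R,UY_1U^\top\rangle$ over orthogonal $U$ by aligning the ordered eigenbases. The result is at least the value of every permutation, so it remains to treat $Y_0$.

For every injection $\sigma:T\to V$ with $T\subseteq V$ and $|T|\le k$, define
$$M_\sigma=\Big\{(u,u'):\frac1k\sum_{s\in T}R_{us}(Y_0)_{u',\sigma(s)}\ge\frac\zeta2\Big\}.$$
For fixed $u$, the displayed averages form a vector $Y_0a$ with $\|a\|^2\le1/k$. So at most $4n/(k\zeta^4)\le\delta n$ of them reach $\zeta/2$, and $|M_\sigma|\le\delta n^2$.

Maximizing $\langle R,\mathbb EXY_0X^\top\rangle$ over centered contractive Gaussian matrices supported on $M_\sigma$ is a semidefinite program in the covariance of $X$. Solve it for every $\sigma$ and keep the best solution.

To analyze this procedure, fix $\pi$ and put $W_{uv}=R_{uv}(Y_0)_{\pi(u)\pi(v)}$. This matrix is symmetric and has zero diagonal. Each row has squared length at most $n$, and hence $\ell_1$ norm at most $n$. Choose $S\subseteq V$ to maximize
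$$\sum_{u,v\in S}W_{uv}-2\zeta n|S|.$$
Comparing $S$ with $V$ and with $S\setminus\{u\}$ gives
$$\sum_{u,v\in S}W_{uv}\ge\sum_{u,v\in V}W_{uv}-2\zeta n^2,\qquad\sum_{v\in S}W_{uv}\ge\zeta n\quad(u\in S).$$

Let $T$ be the intersection of $S$ with a uniformly random $k$-subset of $V$, and let $\sigma=\pi|_T$. For $u\in S$, the variable $\frac1k\sum_{s\in T}W_{us}$ has mean at least $\zeta$ and variance at most $1/k$. Hence
$$\Pr\big((u,\pi(u))\notin M_\sigma\big)\le\frac4{k\zeta^2}\le\frac\zeta2.$$
For some $T$, at most $\zeta n/2$ nodes of $S$ fail in this way. Removing them leaves a set $S'$ and lowers the sum of $W$ by at most $\zeta n^2$.

With $g$ a standard Gaussian, $X=g\sum_{u\in S'}\mathbf e_u\mathbf e_{\pi(u)}^\top$ is feasible for $M_\sigma$. Its value is at least $\langle R,P_\pi Y_0P_\pi^\top\rangle-3\zeta n^2$. Allowing for the solver's error proves (4).

**Step 3: fitting.**

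On symmetric matrices, $f=\gamma\hat J/L^2$ is convex, and its gradient is 1-Lipschitz and lies in $\mathcal S$. Start from $H_0=0$. Let $F_j$ be the atom returned by Step 2 for $R=-\nabla f(H_j)$, and set
$$H_{j+1}=H_j+\frac{F_j-H_j}{j+1}.$$
Then $H_j\in\mathcal K$ for $j\ge1$, and $\|F_j-H_j\|_F\le4n$.

Put $a_j=f(H_j)-f(\bar Y)$. Since $\bar Y$ is a mixture of relabelings, (4) and convexity give
$$\langle\nabla f(H_j),F_j-H_j\rangle\le-a_j+4\zeta n^2.$$
Smoothness then yields
$$(j+1)a_{j+1}\le ja_j+4\zeta n^2+\frac{8n^2}{j+1}.$$
Summing over the first $N=\lceil\zeta^{-2}\rceil$ steps gives $a_N=O(\zeta n^2)$.

Apply Lemmas A.2 and A.3 with $H=H_N$ and $F=\bar Y$:
$$\mathcal R(G)\le\mathcal R^*(G')+8Lh+\varepsilon n^2/2+O(L^2\zeta/\gamma)\,n^2.$$
A small enough constant $\zeta$ completes the proof. The algorithm does not depend on $G'$. ∎

### A.4 Proof of Theorem 3.1, item 3

Let $C_s$ be the set of endpoints of $t$-step walks from $s$ in the template graph $Y$. We call it the *cell* of $s$. Put $c=d^t$. Then $|C_s|\le c$, and $u\in C_s$ exactly when $s\in C_u$. So, for uniform $s$,
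$$\Pr(u\in C_s)\le c/n.\tag{5}$$

Fix a small $\zeta>0$ and an integer $k$, both chosen below. Set
$$\eta=\frac\zeta K\Big(\frac{p^2\zeta}2\Big)^{2t},\qquad\kappa=\frac n{\eta c}.$$
Let $\mathcal K$ consist of all matrices
$$H=\frac{\kappa^2}{k^2}\,\mathbb E\sum_{1\le i\le k<j\le2k}X_iYX_j^\top,\tag{6}$$
where $(\mathbf s,\mathbf s',X_1,\dots,X_{2k})$ is any random tuple such that:

- each of $\mathbf s$ and $\mathbf s'$ is uniform on $V^{2k}$, with an arbitrary joint law;
- conditionally on $(\mathbf s,\mathbf s')$, each $X_i$ is contractive and supported on $C_{s_i}\times C_{s'_i}$.

This set has a semidefinite description of size $n^{O(k)}$. For each $(\mathbf s,\mathbf s')$, the variables are its probability $\lambda$ and $\lambda$ times the conditional second-moment matrix of the entries of the $X_i$. Contractivity says that certain linear images of this matrix are $\preceq\lambda I$. The marginal equalities may be relaxed to upper bounds, because increasing $\lambda$ preserves the other constraints.

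The predictor minimizes $\hat J$ over $\mathcal K$ to within $1$.

**Step 1: some $F\in\mathcal K$, determined by $G,G',\Omega_1$, satisfies $\mathbb E\|F-\bar Y\|_1\le4h+5\zeta nd$.**

For $\pi\in\operatorname{Aut}(G')$, let
$$m_\pi(u)=|\{s:u\in C_s,\ \pi(u)\in C_{\pi(s)}\}|.$$
Call $u$ *covered* if $m_\pi(u)\ge\eta c$. Let $D_\pi$ be the diagonal projection onto the covered nodes.

Choose $\pi$ and $\mathbf s$ independently and uniformly, and put $\mathbf s'=\pi(\mathbf s)$. Define
$$X_i=\sum_u\frac{\eta c}{m_\pi(u)}\,\mathbf e_u\mathbf e_{\pi(u)}^\top,$$
summing over covered nodes $u$ with $u\in C_{s_i}$ and $\pi(u)\in C_{\pi(s_i)}$. These matrices have the required supports and norm at most $1$. Given $\pi$, they are independent with mean $D_\pi P_\pi/\kappa$. Therefore
$$F=\mathbb E_\pi\,D_\pi P_\pi YP_\pi^\top D_\pi\in\mathcal K.$$

Now fix $\pi$. We count the links $e$ that have an uncovered endpoint and satisfy $\pi(e)\in E_G$, since only these are affected by $D_\pi$. If $e\notin E_G$, then $e$ or $\pi(e)$ belongs to $E_G\triangle E_{G'}$. This accounts for at most $2h$ links. The others lie in
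$$E_\pi=\{e\in E_G:\pi(e)\in E_G\}.$$

Repeatedly delete nodes of degree below $\zeta d$ from $(V,E_\pi)$. This removes at most $\zeta nd$ edges and leaves a core of minimum degree at least $\zeta d$. Let $G_\pi$ consist of the core edges $e$ with $e,\pi(e)\in\Omega_1$.

The degree of a core node in $G_\pi$ has mean at least $p^2\zeta d$. It depends on at most $2d$ independent indicators, each of which changes it by at most $2$. By McDiarmid's inequality, with probability $1-n\exp(-\Theta(d))=1-o(1)$, all these degrees are at least $p^2\zeta d/2$.

On this event, at least $(p^2\zeta d/2)^t$ walks of length $t$ in $G_\pi$ start at each core node $u$. Every endpoint $s$ of such a walk is counted by $m_\pi(u)$. The squared numbers of walks to the endpoints sum to at most $(A^{2t})_{uu}$. By Cauchy–Schwarz,
$$m_\pi(u)\ge\frac{(p^2\zeta d/2)^{2t}}{(A^{2t})_{uu}}.$$
Since $\operatorname{tr}A^{2t}\le Knc$, at most $\zeta n$ nodes have $(A^{2t})_{uu}>Kc/\zeta$. They touch at most $\zeta nd$ edges, and all other core nodes are covered.

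Thus at most $2h+2\zeta nd$ links are affected on this event, and at most $nd/2$ otherwise. Each contributes at most $2$ to the $\ell_1$ distance. Averaging over $\pi$ proves the claim for large $n$.

**Step 2: for a suitable constant $k$, $\operatorname{width}(\mathcal K)\le\zeta nd$.**

Fix $Y$. Let $M,\tau\ge1$ be constants, and put
$$\nu=\frac{dc^2}n,\qquad\Delta=\frac{Mdc}n.$$
Admissibility gives $c/n\to0$ and $\Delta/\log n\to\infty$.

For $i\le k<j$, let $Y_{ij}$ be $Y$ restricted to $C_{s'_i}\times C_{s'_j}$, with zeros elsewhere. Let $Z_{ij}$ be $Z$ restricted to $C_{s_i}\times C_{s_j}$. By (5),
$$\mathbb E_{\mathbf s'}\|Y_{ij}\|_F^2\le\nu,\qquad\mathbb E_{\mathbf s}\|Z_{ij}\|_F^2\le\nu.$$

Call a nonzero entry $(u,v)$ of $Z_{ij}$ *bad* in either of two cases:

- $u\in C_{s_{i'}}$ for another index $i'\le k$, or $v\in C_{s_{j'}}$ for another index $j'>k$;
- in $G$, the node $u$ has more than $\Delta$ neighbors in $C_{s_j}$, or $v$ has more than $\Delta$ neighbors in $C_{s_i}$.

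Badness does not depend on the signs. By (5) and the independence of the seeds, the first case covers at most $2k(c/n)\nu$ entries in expectation. For the second case, note that $u$ has at most $(A^{t+1})_{us}$ neighbors in $C_s$. The expected number of entries in that case is therefore at most
$$2\cdot\frac cn\cdot\frac1n\sum_{u,s}\frac{(A^{t+1})_{us}^2}\Delta\le\frac{2c\cdot Kd^2c^2}{n^2\Delta}=\frac{2K}M\nu.$$

Write $Z_{ij}=Z_{ij}^{\rm bad}+Z_{ij}^{\rm good}$. Also write $Y_{ij}=Y_{ij}^0+Y_{ij}^1$, where $Y_{ij}^1$ collects the singular values above $\tau\sqrt\Delta$. For any tuple allowed in (6),
$$\langle Z,X_iYX_j^\top\rangle=\langle Z^{\rm bad}_{ij},X_iY_{ij}X_j^\top\rangle+\langle Z^{\rm good}_{ij},X_iY^1_{ij}X_j^\top\rangle+\langle Z^{\rm good}_{ij},X_iY^0_{ij}X_j^\top\rangle.$$
We bound the three terms uniformly over the law of the tuple.

*Bad entries.* Apply (3) conditionally on $(\mathbf s,\mathbf s')$, and then Cauchy–Schwarz. The first term has expectation at most
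$$\nu\sqrt{2kc/n+2K/M}.$$

*Large singular values.* Let $\Lambda_1=\max_{\mathbf s,i,j}\|Z_{ij}^{\rm good}\|$. Lemma A.1, with identity coefficients and $D=2\Delta$, gives $\mathbb E_Z\Lambda_1=O(\sqrt\Delta)$ for large $n$. Moreover,
$$\|Y^1_{ij}\|_*\le\frac{\|Y_{ij}\|_F^2}{\tau\sqrt\Delta}.$$
By (3), the second term has expectation at most $\Lambda_1\nu/(\tau\sqrt\Delta)$.

*Small singular values.* Here we sum over all blocks at once. In a good entry $(u,v)$, the node $u$ determines the index $i=i(u)$ and the node $v$ determines $j=j(v)$. Define
$$T_{\mathbf s,\mathbf s'}=\sum_{(u,v)\text{ good}}Z_{uv}\,\mathbf e_u\mathbf e_v^\top\otimes Y^0_{i(u)j(v)},\qquad\Lambda_2=\max_{\mathbf s,\mathbf s'}\|T_{\mathbf s,\mathbf s'}\|.$$
Each node occurs in at most $2k\Delta$ good entries, and the coefficients have norm at most $\tau\sqrt\Delta$. Lemma A.1 gives $\mathbb E_Z\Lambda_2=O(\tau\Delta\sqrt k)$ for large $n$.

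Let $x$ stack the rows $(X_{i(u)})_{u,\cdot}$, and let $y$ stack the rows $(X_{j(v)})_{v,\cdot}$, with zeros where the index is undefined. The sum of the third terms over $i,j$ equals $x^\top T_{\mathbf s,\mathbf s'}y$. Contractivity and $|C_{s_i}|\le c$ give $\mathbb E\|X_i\|_F^2\le c$. Hence $\mathbb E\|x\|^2,\mathbb E\|y\|^2\le kc$, and the sum has expectation at most $\Lambda_2kc$.

Combine the three bounds, using $\Delta c=M\nu$ and $\kappa^2\nu=nd/\eta^2$:
$$\operatorname{width}(\mathcal K)\le\frac{nd}{\eta^2}\left[\sqrt{\frac{2kc}n+\frac{2K}M}+O\Big(\frac1\tau\Big)+O\Big(\frac{\tau M}{\sqrt k}\Big)\right].$$
The implied constants are absolute once $n$ is large, and $\eta$ does not depend on $M,\tau,k$. Choose $M$ and $\tau$ large, then $k$ large, and finally $n$ large. This proves the claim.

**Step 3: conclusion.**

The function $J$ is $L$-Lipschitz for $\|\cdot\|_1$. Lemmas A.2 and A.3 give
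$$\mathcal R(G)\le\mathcal R^*_{\rm del}(G')+12Lh+\Big(\frac\varepsilon2+5L\zeta+\frac{L\zeta}\gamma\Big)nd+1.$$
Take $\zeta$ small enough and $C=12L$. ∎

### A.5 Proof of Theorem 4.1

Fix a link $e$ and put $x=q^{|\Gamma e|}$. Since $\Gamma\le\operatorname{Aut}(G)$, we have $x\ge q^{w_G(e)}$.

**1.** With probability $x$, the whole $\Gamma$-orbit of $e$ is hidden. Then $A_e$ is a fair bit independent of the observations, so every score has expected loss at least $1/4$. Sum over $e$.

**2.** The predictor sees no edge of this orbit in two cases. Either $A_e=0$, with probability $1-\rho$, or $A_e=1$ and the whole orbit is deleted, with probability $\rho x$. The other observations are independent of the case. So the expected loss at $e$ is at least
$$\min_a\big[(1-\rho)a^2+\rho x(1-a)^2\big]=\frac{(1-\rho)\rho x}{1-\rho+\rho x}\ge(1-\rho)\rho x.$$
Sum over $e$ and use $\mathbb E\,\mathcal R^*_{\rm del}(G)\le\sum_e\rho\,q^{|\Gamma e|}$. ∎

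### A.6 Proof of Theorem 4.2

**Upper bounds.** Let $s_u$ be the size of the orbit of the node $u$. Then
$$\sum_u\frac1{s_u}=|O_G|\le(1-r)n+1.$$
If $u$ and $v$ share an orbit, then $w_G(uv)\ge s_u/2$. Such links contribute at most $\sum_us_uq^{s_u/2}=O(n)$ to either oracle risk.

For any other link, $w=w_G(uv)\ge\max(s_u,s_v)$. If $q\le1/4$, then $q^w\le q/w^2\le q/(s_us_v)$. Therefore
$$\mathcal R^*_{\rm mask}(G)\le\frac q8|O_G|^2+O(n).$$
If $q\le1/2$, then $q^w\le q/w\le\frac q2(1/s_u+1/s_v)$. For maximum degree at most $d$, this gives
$$\mathcal R^*_{\rm del}(G)\le\frac{qd}2|O_G|+O(n).$$
Apply Theorem 3.1 with $G'=G$ and arbitrarily small $\varepsilon$.

**Lower bounds.** The case $r=1$ is trivial. Otherwise, put a random graph on $n'=\lfloor(1-r)(n-1)\rfloor$ nodes and leave the other nodes isolated. There are at most $n'+1$ orbits, so $r_G\ge r$.

For item 1, use independent edges with probability $1/2$. The argument of A.5 gives average risk at least $\frac q4\binom{n'}2$.

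For item 2, fix a small $\theta>0$ and use edge probability $\rho=(1-\theta)d/n'=o(1)$. The same argument gives average risk at least
$$(1-\rho)\rho q\binom{n'}2=\big((1-\theta)(1-r)+o(1)\big)\frac{qnd}2.$$

It remains to check that the graph is spread. By Chernoff's bound, its maximum degree is at most $d$ with probability $1-O(n^{-2})$. By [13, Theorem 5.2], independent edges with probabilities at most $d/n'$, where $d\ge\log n'$, give $\|A-\mathbb EA\|=O(\sqrt d)$ with probability $1-O(n^{-2})$. On these events, the largest eigenvalue of $A$ is at most $d$, and all others are $O(\sqrt d)$ in absolute value. Hence
$$\operatorname{tr}A^{2j}\le d^{2j}+n\cdot O(d)^j,$$
so $G$ is $(d,t,K)$-spread when $K$ is large in terms of $t$. The exceptional graphs contribute $O(1)$ to the average risk. Let $\theta\to0$. ∎

### A.7 Proof of Theorem 5.1

**1.** Let $G$ be a uniformly random graph on $V$. Condition on $\Omega$, the revealed values and the predictor's randomness. The losses on hidden links are then independent, lie in $[0,1]$ and have mean at least $1/4$. Apply Hoeffding's inequality to the number of hidden links and to these losses. For each fixed $\theta>0$, the total loss is below $(1-\theta)qn^2/8$ with probability at most $\exp(-c_1n^2)$, for some $c_1>0$ and all large $n$.

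By the enumeration of regular graphs of degree about $n/2$ in [16], $G$ is regular with probability at least $\exp(-O(n\log n))$. Conditionally on regularity, the loss is thus at least $(1-\theta)qn^2/8$ with probability $1-o(1)$. Every regular graph has $\hat r_G=1$.

**2.** Let a cyclic group of order $s$ act freely on $V$, and let $G$ be a uniformly random invariant graph. It has at most $n/s$ node orbits, so $r_G\ge1-1/s$.

Fix $\Omega$, a hidden link $e$, the predictor's randomness and the values of all other link orbits. The two equally likely values of the orbit of $e$ give inputs that differ in fewer than $s$ revealed links. Let $x$ and $y$ be the scores of $e$ when $A_e=0$ and $A_e=1$, respectively. Stability gives $|x-y|\le s\beta$. The average loss at $e$ is therefore
$$\frac{x^2+(1-y)^2}2\ge\frac{(1+x-y)^2}4\ge\frac{1-2s\beta}4.$$
Sum over the hidden links and average. ∎

## B Examples of Spread Graphs

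Let $d$ be $t$-admissible. Since $d^t\le n\le d^{t+1}$ for large $n$, both trace conditions follow from
$$\operatorname{tr}A^{2j}=O_j(d^{2j}+nd^j),\qquad j\in\{t,t+1\}.$$
This bound is immediate for $d$-regular graphs whose nontrivial eigenvalues are $O(\sqrt d)$. It passes to subgraphs because the trace counts closed walks.

Now let a group act freely on $V$, and include each link orbit independently with probability $\rho=d/(2n)$. A node lies in at most two links of any one orbit. Chernoff's bound therefore gives maximum degree at most $d$ with probability $1-o(1)$.

To compute $\mathbb E\operatorname{tr}A^{2j}$, give each closed walk in the complete graph a factor $\rho$ for every distinct orbit that it uses. A step into a new orbit has total weight at most $n\rho\le d$. A step into an orbit already used has at most $4j$ choices. There are two cases.

- If every orbit is used at least twice, at most $j$ steps are new. These walks contribute $O_j(nd^j)$.
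- Otherwise, rotate the walk so that its last step uses an orbit that occurs only once. That step is forced and has weight $\rho$. These walks contribute $O_j(nd^{2j-1}\rho)=O_j(d^{2j})$.

By Markov's inequality, the graph is $(d,t,K)$-spread with probability at least $1-O_t(1/K)-o(1)$.
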